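# Topological Complexity Governs the Width of Difference-of-Convex Reasoners

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy-based reasoning answers a question by descending an input-dependent energy until the descent stops. Known approximation guarantees concern energy values or global minimizers, and leave open whether the stopping point can always be made a correct answer. We settle this for the difference-of-convex energies of Tschernutter, Diego-Castro and Kasiński. Every task with compact input domain and an open set of acceptable input–answer pairs has such an energy on which the DC algorithm is correct for every input and every starting point. The number of neurons required is governed by the Schwarz genus $g$ of the task. With $n$ outputs, $8g$ neurons suffice and $(g-1)/(n+2)$ are necessary. With one unsupervised output coordinate, the fast sign-constrained model needs only $g-1$ neurons and $g+1$ iterations, and this width is exactly optimal for every task with one-hot answers. Its worst-case width on $m$-dimensional inputs is exactly $m$. Without the extra coordinate, the sign-constrained model is still universal. Finally, $N$ neurons with $\Lambda$-Lipschitz parameters achieve failure probability $O(\Lambda^{-(N+1)})$, and this exponent is sharp.

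## 1 Introduction

Many reasoning problems have several valid answers, and often no answer can be chosen continuously in the input. A root of a polynomial is a familiar example. A continuous feed-forward network must then be wrong somewhere, however large it is. An energy can keep several answers alive as separate local minima. However, minima must appear and disappear as the input varies, and any spurious minimum created on the way can trap the optimizer.

Tschernutter, Diego-Castro and Kasiński [19] recently proposed the energy

$$E(x,y)=\tfrac12\|x\|^2-\langle \xi,x\rangle+\sum_{i=1}^{N}\alpha_i\,\sigma(\langle w_i,x\rangle+b_i),\qquad \sigma=\max(\cdot,0),\tag{1}$$

where $\xi,\alpha_i,w_i,b_i$ are shallow networks in the input $y$. (We have divided by their curvature parameter and dropped a constant.) They minimize it with the DC algorithm (DCA), which stops after finitely many steps. Their model DCAReasoner imposes $\alpha_i\le0$, which makes each step explicit.

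Their analysis leaves three questions open. (i) Can all stopping points be made correct answers? Uniform approximation of an energy, which they establish for scalar outputs, does not control its local minima. (ii) What determines the width $N$? Their experiments succeed with $N=8$. (iii) What does the minimization add, given that the network $\xi(y)$ is already a universal approximator?

We answer all three in terms of the genus $g$ of a task, the least number of continuous predictors of which at least one is correct on each input. Our contributions are as follows.

1. Every task is solved, on all inputs and from all starting points, by an energy (1) with $8g$ neurons. With one unsupervised coordinate, $g-1$ sign-constrained neurons suffice (Theorem 1).
2. The unmodified DCAReasoner architecture also solves every task. Its local minima can approximate the entire solution set (Theorem 2).
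3. The genus bounds the width from below. The bound is tight up to a constant for fixed output dimension, and exact for one-hot answers (Theorem 3).
4. Below the required width, each neuron improves the worst-case exponent of the failure probability by exactly one (Theorem 4).

## 2 Related Work

**Energy-Based Reasoning.** Reasoning by energy minimization was developed in [6, 7] and remains an active topic [4]. Some models avoid spurious minima by using convex energies [14]. Florence et al. [10] show that set-valued maps with closed graph are approximated by the *global* minimizers of neural energies. This is the closest earlier universality theorem. It does not control local minimizers or determine the size of the energy. For a single finite set, Sontag [18] constructs a polynomial with exactly those local minima. We borrow the idea of first separating the points along one coordinate.

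**Convex Networks.** The expressiveness of convex ReLU networks, which form the two parts of (1), is studied in [1, 11]. Those results concern function values. Ours concern the points where a descent method stops.

**Topological Complexity.** The genus is due to Schwarz [15]. Smale [17] used it to bound the number of branchings in root-finding algorithms, and Vassiliev [20] obtained sharp bounds. In machine learning, obstructions to continuous prediction are known for rotations [22], where ensembles of continuous predictors overcome them [21]. Sperner-type arguments also bound list sizes in replicable learning [3, 5]. The topological tools we use are classical. The new step is to connect them to the width of an energy, which cannot branch freely and must exclude all unintended combinations of its neurons.

## 3 Framework for Correct Reasoning

### 3.1 Tasks and Resting Points

Let $Y\subset\mathbb R^m$ be nonempty and compact.

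**Definition 1.** A *task* is a relatively open set $R\subset Y\times\mathbb R^n$ whose fibers $R_y=\{x:(y,x)\in R\}$ are nonempty. The elements of $R_y$ are the *correct* answers to $y$.

Openness expresses a positive tolerance. For example, the open $\varepsilon$-neighborhood of any relation with nonempty fibers is a task.

A *model* with $N$ neurons and $r$ *memory coordinates* is a continuous map $y\mapsto(\xi,\alpha,W,b)$ defining an energy (1) on $\mathbb R^{n+r}$. The answer $\bar x$ encoded by $x$ consists of its first $n$ coordinates. The model is *sign-constrained* if $\alpha\le0$. Its *candidates* are the points

$$x_s(y)=\xi-\sum_i\alpha_is_iw_i,\qquad s\in[0,1]^N.\tag{2}$$

**Definition 2.** A candidate $x_s$ is a *resting point* if, for every $i$,

- $s_i=1$ when $\langle w_i,x_s\rangle+b_i>0$, and $s_i=0$ when this pre-activation is negative;
- $s_i\in\{0,1\}$ when $\alpha_i<0$.

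A model *solves* $R$ if, for every $y$, every resting point encodes a correct answer.

A DCA step linearizes the neurons with $\alpha_i<0$, using the convention $\sigma'(0)=1$, and minimizes the resulting strongly convex function.

**Lemma 1.** *From any starting point, DCA stops after finitely many steps at a resting point. Every local minimizer is a resting point. If a model solves $R$, so does every model uniformly close to it.* (Proved in Appendix A.1.)

By universal approximation [12], the parameters of a solving model can therefore be taken to be one-hidden-layer networks, as in [19]. In the sign-constrained case, one first decreases $\alpha$ slightly so that a softplus output can represent $-\alpha$.

### 3.2 The Genus of a Task

**Definition 3.** The *genus* $g=g(R)$ is the least number of continuous maps $f_j:Y\to\mathbb R^n$ such that, for every $y$, some $f_j(y)$ is correct.

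By Tietze's theorem, this is the Schwarz genus of the projection $R\to Y$. A continuous predictor can be correct everywhere exactly when $g=1$. This limitation applies to feed-forward networks, to strongly convex energies, and to a fixed number of gradient steps on a smooth energy from a fixed start.

**Lemma 2.** *Let $V_1,\dots,V_J$ be an open cover of $Y$ in which no point lies in more than $k$ sets. Suppose that for each $j$ some continuous $f_j:Y\to\mathbb R^n$ is correct on $V_j$. Then $g\le k$. In particular, every task has $g\le m+1$.* (Proved in Appendix A.2.)

## 4 The Width of a Reasoner

### 4.1 Universality

The main construction switches between moving target points without creating any other resting point. Below, distances between answers are measured in the maximum norm unless stated otherwise.

**Lemma 3.** *Let $0<\delta\le1$. For $1\le k\le K$, let $p_k=(t_k,p_k'):Y\to[0,1]\times[0,1]^{n-1}$ and $\lambda_k:Y\to[0,1]$ be continuous. Assume that $\max_k\lambda_k\equiv1$, and that $|t_k-t_l|\ge4\delta$ wherever $\lambda_k\lambda_l>0$ and $k\ne l$. Then there exist*

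*(a) a model with $4K$ neurons, and*

*(b) a sign-constrained model with $O(n^3K^8/\delta^4)$ neurons,*

*both without memory, in which every resting point is within $\delta$ of some $p_k(y)$ with $\lambda_k(y)>0$. In (b), whenever $\lambda_k(y)=1$, the minimum of the energy over $p_k(y)+[-\delta/2,\delta/2]^n$ is attained only in the interior of this cube.* (Proved in Appendix A.3.)

**Theorem 1.** *Every task of genus $g$ is solved by*

*(a) a model with $8g$ neurons and no memory, and*

*(b) a sign-constrained model with $g-1$ neurons and one memory coordinate, on which DCA reaches its final point within $g+1$ iterations from any start.* (Proved in Appendix A.4.)

Since $g\le m+1$, these widths are bounded independently of the output dimension, the tolerance and the number of solutions. The next result covers DCAReasoner without any modification.

**Theorem 2.** *Let $R$ be a task and $0<\varepsilon\le1$.*

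*(a) For every compact $C\subset R$, some sign-constrained model without memory solves $R$ and has, for every $(y,x)\in C$, a local minimizer of $E(\cdot,y)$ within $\varepsilon$ of $x$. Both properties persist under small uniform perturbations of the parameters.*

*(b) If every $R_y$ contains a closed cube of radius $\varepsilon$ centered in $[0,1]^n$, then a sign-constrained model with no memory and $\mathrm{poly}(m,n,1/\varepsilon)$ neurons solves $R$.* (Proved in Appendix A.5.)

For instance, suppose that the nonempty compact solution sets $C_y$ vary continuously in the Hausdorff metric. Take $R_y$ to be the open $\varepsilon$-neighborhood of $C_y$. Then, for every input, the set of all local minimizers is within Hausdorff distance $\varepsilon$ of $C_y$.

### 4.2 Lower Bounds

A *label task* has the form $R=\bigcup_{j=1}^nU_j\times\{x:\|x-e_j\|_1<\gamma\}$, where $(U_j)$ is an open cover of $Y$ and $0<\gamma\le1$.

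**Theorem 3.** *Consider any model with $N$ neurons and $r$ memory coordinates.*

*(a) If its global minimizers are correct for all inputs, then*

$$g-1\le\min\{(n+r+2)N,\ N(N+5)/2\}.$$

*(b) If $R$ is a label task and every input has at least one correct candidate, then $N\ge g-1$.* (Proved in Appendix A.6.)

These bounds hold for parameter networks of any size, and even if DCA is replaced by exact global optimization. With Theorem 1, they place the optimal width without memory between $(g-1)/(n+2)$ and $8g$. With memory, the optimal width of every label task is exactly $g-1$.

Part (a) also gives $N\ge\sqrt{2g}-5/2$ in all dimensions. The square root cannot be removed.

**Proposition 1.** *For every $k\ge1$, some task of genus $k^2$ is solved by a sign-constrained model with $2k$ neurons and $2k$ memory coordinates.* (Proved in Appendix A.7.)

### 4.3 Failure Rates at Small Width

Call a model *$\Lambda$-Lipschitz* if all entries of $\xi$, $\alpha_iw_i$ and $\alpha_ib_i$ are $\Lambda$-Lipschitz in $y$ for the maximum norm.

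The *selection task* $S_m$ has as inputs the probability vectors $y=(y_0,\dots,y_m)$, which form an $m$-dimensional simplex. It accepts $x\in\mathbb R^{m+1}$ if $\|x-e_j\|_1<1/2$ for some $j$ with $y_j>1/(2m+2)$.

**Theorem 4.** *Let $N\ge0$ and $\Lambda\ge1$.*

*(a) For every task $R$ and every input distribution, there is a $\Lambda$-Lipschitz sign-constrained model with $N$ neurons and one memory coordinate such that*

$$\Pr_y[\text{some resting point is incorrect}]\le C_{R,N}\,\Lambda^{-(N+1)}.$$

*(b) For $S_m$ with uniform inputs and $N<m$, every $\Lambda$-Lipschitz model with $N$ neurons and any amount of memory satisfies*

$$\Pr_y[\text{every candidate is incorrect}]\ge c_m\,\Lambda^{-(N+1)},\qquad c_m>0.$$

(Proved in Appendix A.8.)

The case $N=0$ is a feed-forward predictor, with rate $\Lambda^{-1}$. Eight neurons achieve $\Lambda^{-9}$.

## 5 Examples

The statements of this section are proved in Appendix A.9.

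**Selection.** The selection task attains the dimension bound of Lemma 2.

**Corollary 1.** *With at least one memory coordinate, the least width that suffices for all tasks on $m$-dimensional inputs is exactly $m$, with or without the sign constraint. The task $S_m$ requires this width.*

In particular, eight neurons cannot select correctly among ten options on all inputs.

**Root Finding.** Let the inputs be the monic complex polynomials of degree $d$ with coefficients of modulus at most one. Accept any complex number at Euclidean distance less than $\varepsilon$ from a root.

**Corollary 2.** *For every prime power $d$ and all sufficiently small $\varepsilon$, the optimal width without memory lies between $(d-1)/4$ and $16d+8$.*

**QR Decomposition.** This task is among the benchmarks of [19]. For $y\in[-1,1]^{d\times d}$, accept $(Q,U)$ with $U$ upper triangular if $\|Q^\top Q-I\|<\varepsilon$ and $\|QU-y\|<\varepsilon$ in the spectral norm.

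**Corollary 3.** *For $d\ge2$ and $0<\varepsilon\le1$, no continuous predictor is correct on all inputs. Some DCAReasoner is correct on all inputs and from all starting points.*

## 6 Conclusion

Energies of the form (1) can be made free of spurious minima on every task, for all inputs at once. The parameter networks supply continuous branches of the solution, and the neurons of the energy switch between them. The genus measures how much switching is unavoidable.

**Limitations.** These are representation results. They do not bound the size of the parameter networks or show that training finds our models. In particular, we choose the bias network, which [19] leaves at its initialization. The weights in Theorem 1(b) grow exponentially with $g$. For sign-constrained models without memory, we have not determined whether the dependence on $\varepsilon$ in Theorem 2(b) is necessary. Finally, our separation is from continuous predictors, and a hard-gated mixture of $g$ predictors also solves the task.

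**Societal Impacts.** The results are theoretical, and we foresee no direct societal consequences.

## A Mathematical Appendix

Write $[t]=\min(1,\max(0,t))$. We use two classical facts.

- **Covering dimension** [8]. Every open cover of a compact subset of $\mathbb R^K$ has a finite open refinement in which no point lies in more than $K+1$ sets.
- **KKM lemma** [9]. If relatively open sets $V_j\subset\{y_j>0\}$, one for each barycentric coordinate $y_j$, cover a simplex, then they have a common point.

An *atlas* is a finite family of continuous maps $f_j:Y\to\mathbb R^n$ and $\lambda_j:Y\to[0,1]$ such that $\max_j\lambda_j\equiv1$ and $f_j(y)$ is correct whenever $\lambda_j(y)>0$.

Maps $f_j$ that are correct on the members $V_j$ of a finite open cover give an atlas with Lipschitz weights. Set $d_j=\min(1,\operatorname{dist}(\cdot,Y\setminus V_j))$ and $\lambda_j=d_j/\max_ld_l$. Hence $g$ is the least size of an atlas. By openness and compactness, there is also an atlas whose maps are constant.

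### A.1 Proof of Lemma 1

A DCA step from $x$ minimizes a strongly convex majorant of $E$ that agrees with $E$ at $x$. So the energy strictly decreases unless the iterate stays at $x$. There are at most $2^N$ such majorants, and therefore DCA stops.

A stopping point minimizes its own majorant. So does a local minimizer of $E$, since it locally minimizes this convex function. The subgradient optimality condition for the majorant gives Definition 2.

For the last claim, let $\theta$ denote the parameter vector and $z_i$ the pre-activations at $x_s$. Definition 2 reads

$$(1-s_i)z_i\le0,\qquad s_iz_i\ge0,\qquad\alpha_is_i(1-s_i)\ge0.$$

The triples $(y,\theta,s)$ that satisfy these inequalities and $\bar x_s\notin R_y$ form a closed set. Since $s$ ranges over a compact cube, its projection to $(y,\theta)$ is closed. The graph of a solving model is compact and disjoint from this projection, so it has positive distance from it. ∎

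### A.2 Proof of Lemma 2

We use a quantitative form of a device of Milnor (see [13]). Let $(f_j,\phi_j)_{j\le J}$ be an atlas. For nonempty $I\subset\{1,\dots,J\}$, put

$$\psi_I=\Big[\min_{j\in I}\phi_j-\max_{j\notin I}\phi_j\Big],$$

where the empty maximum is zero. For $1\le l\le k$, define

$$F_l=\sum_{|I|=l}[2k\psi_I]\,f_{\min I},\qquad\lambda_l=\sum_{|I|=l}[2k\psi_I-1].\tag{3}$$

At each $y$, at most one set of each size has $\psi_I>0$. If $\lambda_l(y)>0$, then $F_l(y)=f_{\min I}(y)$ for that set. This answer is correct because $\phi_{\min I}(y)>0$.

Suppose that at most $k$ of the $\phi_j(y)$ are positive. Sort them in decreasing order and pad with zeros. The first $k$ consecutive gaps sum to one, so some $I$ with $|I|\le k$ has $\psi_I(y)\ge1/k$. Thus $\max_l\lambda_l(y)=1$.

Applied to the atlas of the cover $(V_j)$, this proves $g\le k$. For $g\le m+1$, take the cover given by an atlas of constant maps and refine it by covering dimension. ∎

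### A.3 Proof of Lemma 3

Write $x=(u,x')\in\mathbb R\times\mathbb R^{n-1}$. A constant force will push $u$ to the left, and target $k$ will reverse this force on an interval ending at $t_k$. Two gate neurons will set $x'=p_k'$ when $u$ is near $t_k$.

Put $\beta=2nK/\delta$ and $\kappa=4K\beta\ge8$, and define

$$a_k=[3\lambda_k],\qquad c_k=[3\lambda_k-1],\qquad\tau_k=t_k-2\kappa[3\lambda_k-2].$$

Then $c_k>0$ implies $a_k=1$, and $\tau_k<t_k$ implies $c_k=1$. For a constant $A\ge0$, let

$$h(x)=\sum_k\Big(2\kappa c_k\,\sigma(u-\tau_k)+Ac_k\,\sigma(u-t_k-\delta)+a_k\sum_\pm\sigma\big(\beta(u-t_k\pm2\delta)\pm\langle p_k',x'\rangle\big)\Big),$$

$$E=\tfrac12\|x\|^2+\kappa u+(2\kappa+A)\sum_kc_k\,\sigma(u-t_k)-h(x).$$

Let $s_k,\nu_k,s_k^\pm$ be the activation variables of the neurons of $h$, in the order written. Let $\mu_k$ be that of $\sigma(u-t_k)$. A resting point satisfies $x=v$, where

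$$\begin{aligned}v_1&=-\kappa+\sum_kc_k\big(2\kappa(s_k-\mu_k)+A(\nu_k-\mu_k)\big)+\beta\sum_ka_k(s_k^++s_k^-)+\zeta_1,\\ v'&=\sum_ka_k(s_k^+-s_k^-)\,p_k'+\zeta',\end{aligned}\tag{4}$$

and $\zeta=0$. To cover part (b) as well, we allow any $\|\zeta\|_\infty\le\delta/4$. About $\mu_k\in[0,1]$ we assume only that it is $0$ for $u\le t_k-\delta/2$ and $1$ for $u>t_k$.

**Step 1: the first coordinate.** Suppose that $x=v$ and that $|u-t_k|>\delta$ for all $k$ with $c_k>0$. For these $k$ we have $\nu_k=\mu_k$ and $s_k-\mu_k\in\{0,1\}$.

If $s_k-\mu_k=1$ for one of them, then $\tau_k\le u<t_k$, so $c_k=1$. All terms in the sums for $v_1$ are nonnegative, so $u\ge\kappa-1$. This contradicts $u<t_k\le1$.

Otherwise, $2K\beta=\kappa/2$ gives $-\kappa-1\le u\le-\kappa/2+1$. Choose $k$ with $\lambda_k=1$. Then $\tau_k\le1-2\kappa<u<t_k-\delta$, so $s_k-\mu_k=1$, again a contradiction.

Hence $|u-t_k|\le\delta$ for some $k$ with $c_k>0$.

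**Step 2: the other coordinates.** By (4), $\|x'\|_\infty\le K+1$, so $|\langle p_l',x'\rangle|<\beta\delta$ for all $l$. Therefore $s_k^+=1$ and $s_k^-=0$. Every $l\ne k$ with $a_l>0$ satisfies $|u-t_l|\ge3\delta$, so $s_l^+=s_l^-$. Since $a_k=1$, we obtain $v'=p_k'+\zeta'$.

Thus $\|x-p_k\|_\infty\le\delta$. Taking $A=0$ proves (a).

**Step 3: removing the positive weights.** Take $A=4K\kappa$, $L=8K^2\kappa$ and $\eta=\delta/(4L)$. Every vector (4) satisfies $\|v\|_\infty\le L$. Define

$$\mu_k(t)=[1+2(t-t_k)/\delta],\qquad q(t)=(1-\eta)\max(-L,\min(t,L)),$$

$$q_1=q-\eta(2\kappa+A)\sum_kc_k\mu_k,\qquad q_j=q\quad(j\ge2).$$

The term subtracted in $q_1$ has slope in $[0,1/2]$ and is constant on each side of the interval from $-1$ to $1$. So each $q_j$ is nondecreasing, 1-Lipschitz, and constant for $t\le-L$ and for $t\ge L$.

Fix a grid $-L=z_0<\dots<z_J=L$ of mesh at most $\eta\delta/4$, with $J=O(L^2/\delta^2)$. Set

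$$\widehat E=\tfrac12\|x\|^2+\eta\kappa u-\eta h(x)-\sum_{j=1}^n\Big(q_j(z_0)\,x_j+\sum_{l=1}^J\big(q_j(z_l)-q_j(z_{l-1})\big)\sigma(x_j-z_l)\Big).$$

This model is continuous in $y$ and sign-constrained. It has $4K+nJ=O(n^3K^8/\delta^4)$ neurons.

The derivative of the $j$-th bracket differs from $q_j(x_j)$ by at most $\eta\delta/4$, however ties are resolved. So the DCA update, with any resolution of ties, is

$$T(x)_j=q(x_j)+\eta v_j,$$

with $v$ as in (4), $\mu_k=\mu_k(u)$ and $\|\zeta\|_\infty\le\delta/4$. The function $t-q(t)$ is strictly increasing and equals $\eta t$ for $|t|\le L$. Hence $T(x)=x$ implies $x=v$, and Steps 1 and 2 apply.

**Step 4: existence of minima.** Let $\lambda_k=1$ and let $x$ lie in the stated cube. Then $T(x)-x=\eta(v-x)$. The argument of Step 2 gives $v'=p_k'+\zeta'$. So $v-x$ points strictly inward on each face normal to a coordinate $j\ge2$.

Each $l\ne k$ contributes between $0$ and $2\kappa$ to the first sum in $v_1$.

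- At $u=t_k-\delta/2$ we have $(s_k,\mu_k,\nu_k)=(1,0,0)$, so $v_1\ge\kappa-1>u$.
- At $u=t_k+\delta/2$ we have $(s_k,\mu_k,\nu_k)=(1,1,0)$, so $v_1\le-\kappa/2+2K\kappa-A+1<u$.

The energy $\widehat E$ is majorized by $\frac12\|\cdot-T(x)\|^2$ plus a constant, with equality at $x$. From any boundary point, a small inward coordinate move therefore lowers $\widehat E$. ∎

Translations and dilations of $\mathbb R^n$ preserve the form (1), up to a positive factor and an additive constant. Lemma 3 therefore applies to any bounded targets after rescaling.

### A.4 Proof of Theorem 1

**(a)** Take an atlas $(f_j,\lambda_j)_{j=1}^g$ and replace $\lambda_j$ by $[2\lambda_j-1]$. By compactness, there is $\varepsilon\in(0,1]$ such that

$$f_j(y)+[-\varepsilon,\varepsilon]^n\subset R_y\quad\text{whenever }\lambda_j(y)>0.\tag{5}$$

Put $\delta=\varepsilon/(4g)$. For $1\le j\le g$ and $i\in\{0,1\}$, let $Z_{ji}=4\delta j+\varepsilon(2\mathbb Z+i)$. These are $2g$ disjoint subsets of $4\delta\mathbb Z$.

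Let $\Theta_{ji}:\mathbb R\to\mathbb R$ equal $z$ within distance $3\varepsilon/4$ of each $z\in Z_{ji}$, and interpolate linearly in between. Let $\chi_{ji}:\mathbb R\to[0,1]$ be continuous, equal to $1$ within distance $\varepsilon/2$ of $Z_{ji}$, and equal to $0$ at distance at least $3\varepsilon/4$. Then $\max(\chi_{j0},\chi_{j1})\equiv1$. Writing $f_j=(f_{j,1},f_j')$, set

$$p_{ji}=(\Theta_{ji}(f_{j,1}),f_j'),\qquad\lambda_{ji}=\lambda_j\,\chi_{ji}(f_{j,1}).$$

Where $\lambda_{ji}>0$, the first coordinate of $p_{ji}$ lies in $Z_{ji}$. So Lemma 3(a) applies with $K=2g$ and gives $8g$ neurons. Every resting point is within $3\varepsilon/4+\delta\le\varepsilon$ of some $f_j(y)$ with $\lambda_j(y)>0$. It is correct by (5).

**(b)** Let $N=g-1$ and index an atlas by $0,\dots,N$. For $1\le i\le N$, put $\tau_i=2\cdot3^i(1-\lambda_i)-\lambda_i$ and

$$\xi=(f_0,0),\qquad\alpha_i=-1,\qquad w_i=(f_i-f_{i-1},\,3^iM),\qquad b_i=-3^iM^2\tau_i.$$

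For $s\in\{0,1\}^N$, let $z_s=\sum_i3^is_i$. Choose $M$ large in terms of $N$ and $\sup\|f_j\|$. Then the pre-activation of neuron $i$ at $x_s$ is

$$3^iM^2(z_s-\tau_i+\zeta_{i,s}),\qquad|\zeta_{i,s}|<\tfrac12.\tag{6}$$

Let $x_s$ be a resting point. Suppose first that $s=0$. No $i\ge1$ can have $\lambda_i=1$, since $\tau_i=-1$ would make (6) positive. Hence $\lambda_0=1$, and $\bar x_s=f_0$ is correct.

Otherwise, let $l$ be the largest index with $s_l=1$. For $i<l$ we have $z_s-\tau_i\ge3^l-2\cdot3^i\ge1$, so $s_i=1$. The sum (2) telescopes to $\bar x_s=f_l$. If $\lambda_l$ were zero, then $z_s-\tau_l<\frac32 3^l-2\cdot3^l<-1$, contradicting $s_l=1$. So $f_l$ is correct.

It remains to count iterations. For $t\ge1$, the $t$-th iterate is $x_{s^t}$ for some binary pattern $s^t$. Distinct patterns have values $z_s$ at least $3$ apart. By (6), if $z_s\le z_{s'}$, then the successor of $s$ is coordinatewise at most the successor of $s'$. By induction, $s^2,s^3,\dots$ is coordinatewise monotone. It changes at most $N$ times and is constant once it repeats. Iterate $N+2=g+1$ is therefore final. ∎

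### A.5 Proof of Theorem 2

**(a)** Take any atlas and add to $C$ the compact sets $\{(y,f_j(y)):\lambda_j(y)=1\}$. All fibers $C_y$ are then nonempty. After rescaling, assume $C_y\subset[0,1]^n$. Decrease $\varepsilon$ until $x+[-2\varepsilon,2\varepsilon]^n\subset R_y$ for all $(y,x)\in C$.

Choose an $\varepsilon/2$-net $p_1,\dots,p_K$ of $[0,1]^n$ with distinct first coordinates. The closed sets $F_k=\{y:\operatorname{dist}(p_k,C_y)\le\varepsilon/2\}$ cover $Y$. Each lies in the open set $U_k=\{y:p_k+[-\varepsilon,\varepsilon]^n\subset R_y\}$. Take continuous $\lambda_k:Y\to[0,1]$ equal to $1$ on $F_k$ and $0$ outside $U_k$.

Apply Lemma 3(b) with a sufficiently small $\delta\le\varepsilon$. The resulting model solves $R$. For $y\in F_k$, it has a local minimizer within $\delta/2$ of $p_k$, which gives the approximation claim.

The difference between the minimum on the boundary of the $k$-th cube and the minimum on the cube is continuous and positive on the compact set $F_k$. These local minimizers therefore persist under small perturbations. Lemma 1 gives persistence of correctness.

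**(b)** The set $R^-=\{(y,x):x+[-\varepsilon,\varepsilon]^n\subset R_y\}$ is a task with an atlas of constant maps in $[0,1]^n$. The proof of Lemma 2 turns it into an atlas of size $m+1$. By (3), the new maps still take values in $[0,1]^n$. This atlas satisfies (5) with the given $\varepsilon$. Repeat the proof of Theorem 1(a) with $m+1$ in place of $g$, using Lemma 3(b). ∎

### A.6 Proof of Theorem 3

**(a)** Let $c_i=b_i+\langle w_i,\xi\rangle$ and $G_{ij}=\langle w_i,w_j\rangle$. For $s\in[0,1]^N$,

$$E(x_s,y)+\tfrac12\|\xi\|^2=\tfrac12\sum_{i,j}\alpha_i\alpha_js_is_jG_{ij}+\sum_i\alpha_i\,\sigma\Big(c_i-\sum_j\alpha_js_jG_{ij}\Big).\tag{7}$$

Let $\pi:Y\to\mathbb R^K$ be either $(\alpha,c,W)$, with $K=(n+r+2)N$, or $(\alpha,c,G)$, with $K=N(N+5)/2$. The right side of (7) depends on $y$ only through $\pi(y)$.

The energy is coercive, so a global minimizer exists. By Lemma 1 it is a candidate. Hence, for each $z\in\pi(Y)$, a vector $s$ minimizing (7) gives a global minimizer $x_s(y)$ for *all* $y\in\pi^{-1}(z)$. The sets

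$$O_s=\pi(Y)\setminus\pi\big(\{y:\bar x_s(y)\notin R_y\}\big),\qquad s\in[0,1]^N,$$

therefore cover $\pi(Y)$. They are relatively open, because the removed sets are compact.

Refine this cover so that no point lies in more than $K+1$ sets, and pull it back to $Y$. On each resulting set, one of the continuous maps $y\mapsto\bar x_s(y)$ is correct. Lemma 2 gives $g\le K+1$.

**(b)** Vectors $u_j$ with distinct indices and $\|u_j-e_j\|_1<1$ are linearly independent. Indeed, for $a\ne0$,

$$\Big\|\sum_ja_j(u_j-e_j)\Big\|_1<\Big\|\sum_ja_je_j\Big\|_1.$$

All candidate answers at $y$ lie in the span of $\bar\xi,\bar w_1,\dots,\bar w_N$. Consequently,

$$\#\{j:\|\bar x_s(y)-e_j\|_1<1\text{ for some }s\}\le N+1.\tag{8}$$

The open sets $V_j=\{y\in U_j:\|\bar x_s(y)-e_j\|_1<\gamma\text{ for some }s\}$ cover $Y$. By (8), no point lies in more than $N+1$ of them. The constant $e_j$ is correct on $V_j$, so Lemma 2 gives $g\le N+1$. ∎

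### A.7 Proof of Proposition 1

Let the inputs be probability vectors $(y_{ij})_{i,j\le k}$. Accept $x\in\mathbb R^{2k}$ if it lies in $B_{ij}=\{x:\|x-(e_i,e_j)\|_\infty<1/2\}$ for some pair with $y_{ij}>0$.

Constant maps show that $g\le k^2$. Conversely, take $f_1,\dots,f_g$ as in Definition 3. The open sets $\{y:y_{ij}>0,\ f_l(y)\in B_{ij}\text{ for some }l\}$ cover the simplex, so they have a common point by the KKM lemma. The $B_{ij}$ are disjoint, which forces $g\ge k^2$.

Put $\lambda_{ij}=[2k^2y_{ij}]$ and $\lambda_i=[2k^2\max_jy_{ij}-1]$. Then $\max_i\lambda_i=1$, and $\lambda_i>0$ implies $\max_j\lambda_{ij}=1$. For $s\in\{0,1\}^{2k}$ and $i,j\le k$, define

$$D_i=4\lambda_i-2-4\sum_{l<i}s_l,\qquad D_{k+j}=4\sum_{i\le k}\lambda_{ij}s_i-2-4\sum_{l<j}s_{k+l}.$$

Suppose that $s$ obeys the following rule: $s_p=1$ if $D_p\ge2$, and $s_p=0$ if $D_p\le-2$. In the first block, an active unit switches off all later ones. Not all units can be off, because some $\lambda_i=1$. So exactly one unit $i$ is on, and it has $\lambda_i>0$. In the same way, exactly one unit $k+j$ is on, and $\lambda_{ij}>0$. Thus $s$ is a correct answer.

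We enforce the rule with geometrically decreasing weights, as in simulations of circuits by symmetric networks [16]. Write $D_p=c_p+\sum_{q<p}c_{pq}s_q$. Let $a_p=M^{2k+1-p}$, and define a symmetric matrix by $G_{pp}=a_p^2$ and $G_{pq}=a_p^2c_{pq}$ for $q<p$. Uniformly in $y$,

$$G-I=\operatorname{diag}(a)\,\big(I+O(1/M)\big)\operatorname{diag}(a).$$

For large $M$, this matrix is positive definite and has a continuous square root. Take

$$\xi=0,\qquad\alpha_p=-1,\qquad w_p=\big(e_p,(G-I)^{1/2}e_p\big),\qquad b_p=a_p^2(c_p-\tfrac12).$$

The weights have Gram matrix $G$, and $\bar x_s=s$. The $p$-th pre-activation is $a_p^2\big(D_p+s_p-\frac12+O(M^{-2})\big)$. For large $M$, every resting point therefore obeys the rule. ∎

### A.8 Proof of Theorem 4

**(a)** Fix an atlas $(f_j,\mu_j)_{j\le J}$ with constant maps and Lipschitz weights. Let $0<\delta\le1/2$. Draw independent uniform offsets $o_j\in[0,1/2]$ and set

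$$\phi_j=\Big[1-\delta^{-1}\big(\max_l(\mu_l+o_l)-\mu_j-o_j\big)\Big].$$

Then $\max_j\phi_j\equiv1$, and $\phi_j>0$ implies $\mu_j>1/2-\delta\ge0$. So $(f_j,\phi_j)$ is an atlas.

Fix $y$ and a set of $N+2$ indices. If all their weights $\phi_j(y)$ are positive, then $N+1$ of the numbers $\mu_j(y)+o_j$ lie within $\delta$ of a designated remaining one. This has probability at most $(4\delta)^{N+1}$. By a union bound and Fubini's theorem, some choice of offsets satisfies

$$\Pr_y\big[\#\{j:\phi_j(y)>0\}>N+1\big]\le2^J(4\delta)^{N+1}.$$

Apply (3) with $k=N+1$, and use the resulting pairs $(F_l,\lambda_l)$ in the construction of Theorem 1(b). Its correctness proof is pointwise in $y$, so it applies outside this exceptional set.

The $F_l$ are bounded independently of $\delta$, so $M$ can be fixed. All parameters are then $C/\delta$-Lipschitz, with $C$ depending only on $R$ and $N$. Take $\delta=C/\Lambda$ if $\Lambda\ge2C$. Smaller values of $\Lambda$ are covered by enlarging $C_{R,N}$.

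**(b)** Condition on the coordinates $y_j$ with $j>N+1$, if there are any. With probability bounded below in terms of $m$, all of them are at most $1/(2m+2)$. On this event, $y$ is conditionally uniform on an $(N+1)$-dimensional simplex $\Sigma$, where only labels $j\le N+1$ are acceptable.

For these $N+2$ labels, define

$$V_j=\{y\in\Sigma:y_j>0,\ \|\bar x_s(y)-e_j\|_1<1\text{ for some }s\}.$$

By (8), these open sets have no common point. By the KKM lemma, some $y^*\in\Sigma$ lies in none of them.

Put $t=1/(2(m+1)(N+1)\Lambda)$ and let $y\in(1-t)y^*+t\Sigma$, so that $\|y-y^*\|_\infty\le t$. If $x_s(y)$ were correct with label $j$, then $y_j^*>0$ and

$$\|\bar x_s(y^*)-e_j\|_1<\tfrac12+(m+1)(N+1)\Lambda t=1.$$

This would put $y^*$ in $V_j$. So every candidate is incorrect on a subset of $\Sigma$ of relative volume $t^{N+1}$. Integrating over the conditioned coordinates proves the claim. ∎

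### A.9 Proofs of Corollaries 1–3

**Corollary 1.** Lemma 2 and Theorem 1(b) give the upper bound. For the lower bound, suppose that a model solves $S_m$. The open sets $\{y:y_j>0,\ \|\bar x_s(y)-e_j\|_1<1\text{ for some }s\}$, for $0\le j\le m$, cover the simplex. They have a common point by the KKM lemma, and (8) gives $N\ge m$. ∎

**Corollary 2.** Here $m=2d$ and $n=2$, so Theorem 1(a) gives the upper bound. By Theorem 3(a), it remains to show $g\ge d$. This bound goes back to Vassiliev, and we deduce it from two results of [2].

Let $X$ be the space of ordered $d$-tuples of distinct complex numbers. First, $X$ has a compact permutation-equivariant deformation retract $Z$. Second, for prime powers $d$, every continuous permutation-equivariant map $X\to\mathbb R^d$ takes a value whose coordinates are all equal. Composing with the retraction shows that the same holds on $Z$.

Scale $Z$ so that the polynomial $y(z)$ with roots $z$ lies in $Y$ for all $z\in Z$. Let $\varepsilon$ be less than half the least distance between two roots on $Z$. Given $f_1,\dots,f_g$ as in Definition 3, put

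$$v_j(z)=\sum_{l=1}^g\sigma\big(\varepsilon-|f_l(y(z))-z_j|\big).$$

The map $v$ is continuous, equivariant and nowhere zero. Each of its values has at most $g$ nonzero coordinates. At some point all $d$ coordinates are equal, so $g\ge d$. ∎

**Corollary 3.** The second claim follows from Theorem 2 and Lemma 1. For the first, restrict a correct continuous predictor to matrices whose first column $a$ lies in the Euclidean unit ball and whose other columns vanish. The first column $q(a)$ of $Q$ is then a continuous, nowhere zero vector field on the ball.

On the unit sphere, $\|U_{11}q(a)-a\|_2<1$, so $\langle q(a),a\rangle\ne0$. The sphere is connected, so $q$ points outward everywhere or inward everywhere on it. By Brouwer's theorem, $q$ has a zero, a contradiction. ∎
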